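# A Monotone Two-Term Conjugate Gradient Method with Expected Iteration Complexity $O(\kappa^{2/3}\log(1/\varepsilon))$ on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several descent conjugate gradient methods replace a three-term quasi-Newton direction by a two-term direction $-g_{k+1}+\beta_kd_k$. We show that a descent method of this two-term form can be polynomially faster than steepest descent in the worst case. We construct a randomized method in which $\beta_k\ge0$, every direction is a descent direction, and every step decreases the objective. On smooth uniformly convex functions with condition number $\kappa$, it reduces the expected error by a factor $\varepsilon$ in $O(\kappa^{2/3}\log(1/\varepsilon))$ iterations. On smooth convex functions with a bounded level set, its expected error is $O(k^{-3/2})$. Both bounds are independent of the dimension. The method uses the Lipschitz constant of the gradient and, for the first bound, $\kappa$. It chooses $\beta_k$ and the stepsize together by solving scalar equations, which we assume are solved exactly. Its steps need not satisfy the Armijo or Wolfe conditions with fixed constants.

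**Keywords:** conjugate gradient method, descent method, iteration complexity, randomized stepsize

**AMS subject classification:** 90C25, 90C60, 65K05

## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is convex and its gradient $g$ is $L$-Lipschitz. If $f$ is uniformly convex with modulus $\mu$, we write $\kappa=L/\mu$. A two-term conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$
With $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k$, the parameters of Hestenes and Stiefel [12], Dai and Yuan [7], and Dai and Liao [6] are
$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{DL}=\beta_k^{HS}-t\,\frac{g_{k+1}^Ts_k}{d_k^Ty_k}.$$

Hager and Zhang [11] found a value of $t$ that guarantees descent. Dai and Kou [5] derived $t$ by approximating a memoryless BFGS direction with a two-term direction. Chen, Zhang, Ye and Chen [4] applied the same idea to the three-term Perry direction of Yao, He and Shi [18]. They proved descent and global convergence, without a rate. This approach presumes that the two-term family contains descent directions substantially better than $-g_k$. We ask whether this is true in the worst case, beyond quadratic functions.

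Much of the available evidence is negative. Das Gupta, Freund, Sun and Taylor [8] gave examples on which the Fletcher–Reeves and Polak–Ribière–Polyak methods with exact line search do no better than steepest descent; see also Nemirovski and Yudin [16]. Kuruzov, Dorofeev and Gasnikov [14] proved lower bounds of order $\kappa$ for several exact subspace methods with short memory. Constant coefficients do not give acceleration either [10]. For predetermined heavy-ball schedules on convex functions, Ma and Zhang [15] proved an error lower bound of order $k^{-(1+\sqrt5)/2}/\log k$.

On the positive side, the silver stepsizes of Altschuler and Parrilo [1] fit (1.2) with $\beta_k=0$. They give the exponents $\kappa^{0.786\ldots}$ and $k^{-1.271\ldots}$, but they are not monotone. Random stepsizes attain $\sqrt\kappa$ on separable functions [2]. We also recall, without having been able to verify it, a preprint in which random time grids give the heavy-ball method the expected rate $O(k^{-3/2})$. Schedules fixed in advance do not enforce descent, and our claim concerns monotone methods. The optimal order $\sqrt\kappa$ is attained by Nesterov's method [17] and by the hybrid method of Karimi and Vavasis [13], both of which leave the form (1.2).

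We give a randomized monotone method of the form (1.2), with $\beta_k\ge0$ and restarts, that has the following guarantees.

- For uniformly convex $f$, the expected error falls by a factor $\varepsilon$ in $O(\kappa^{2/3}\log(1/\varepsilon))$ iterations (Theorem 3.1).
- For convex $f$ whose initial level set lies within distance $R$ of a minimizer, the expected error is $O(LR^2k^{-3/2})$ (Theorem 3.2).

We know of no published monotone method of the form (1.2) with a dimension-free exponent of $\kappa$ below one on this class. The method needs $L$, and the first result also needs $\kappa$. In place of a standard line search, it solves scalar equations exactly in the plane $x_k+\operatorname{span}\{g_k,d_{k-1}\}$.

Between restarts, the parameter satisfies
$$\beta_k=\frac{(f_{k+1}-f_{k+2})/\alpha_{k+1}}{(f_k-f_{k+1})/\alpha_k},\qquad f_k=f(x_k). \tag{1.3}$$
This is the Dai–Yuan identity $\beta_k^{DY}=g_{k+1}^Td_{k+1}/g_k^Td_k$ with directional derivatives replaced by secant slopes. The resulting step has the structure of the RATTLE scheme for constrained motion [3]. Exponentially distributed times were used for acceleration in another way in [9]. The summation argument in Lemma 3.4 is a variant of the classical weighted-gradient argument [16].

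Section 2 defines the method and proves its descent property. Section 3 proves the rates. Section 4 bounds the cost of an iteration, and Section 5 concludes.

## 2. A monotone two-term conjugate gradient method

Throughout, $f$ is convex on $\mathbb R^n$, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at $x^*$. Dividing $f$ by $L$ only rescales $d_k$ and $\alpha_k$, so we take $L=1$ in the algorithm and the lemmas. By [17, Theorem 2.1.5],
$$\tfrac12\|g(y)-g(x)\|^2\le f(y)-f(x)-g(x)^T(y-x)\le\tfrac12\|y-x\|^2. \tag{2.1}$$

A *state* is a pair $(x,v)$ with $g^Tv=-1$, where $g=g(x)$. Put $G=\|g\|$ and $e=g/G$, and note that $1/G\le\|v\|$. Define
$$F(t,z)=f(x+tv-ze)-f(x)+t,\qquad \Phi(t)=\inf\{z:F(t,z)\le0\},$$
with $\inf\emptyset=\infty$. Thus $\Phi(t)$ is the correction along $-e$ needed to decrease $f$ by $t$. Where $\Phi$ is finite, let $c(t)=x+tv-\Phi(t)e$.

**Lemma 2.1.** *The function $\Phi$ is convex and nonnegative, and $\Phi(0)=0$. The set $\mathcal T=\{t\ge0:\Phi(t)\le G/200\}$ is a compact subinterval of $[0,f(x)-f^*]$, and $\Phi=G/200$ at its right end. On $\mathcal T$ the function $\Phi$ is continuously differentiable, $\Phi'(0)=0$, and*
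$$f(c(t))=f(x)-t,\qquad \|g(c(t))-g\|^2\le2G\Phi(t)\le\frac{G^2}{100},\qquad 0\le\Phi'(t)\le\|v\|. \tag{2.2}$$

*Proof.* The function $F$ is convex, so $\Phi$ is convex. By (2.1),
$$F(t,z)\ge-Gz+\tfrac12\|g(x+tv-ze)-g\|^2 .$$
Hence $F(t,z)\le0$ forces $z\ge0$. It also forces $t\le f(x)-f^*$. It follows that $\Phi(0)=0$, that $\mathcal T$ is a compact interval, and that the first two relations in (2.2) hold.

For $t\in\mathcal T$ we have $\partial_zF(t,\Phi(t))=-g(c(t))^Te\le-0.9G$. The implicit function theorem and convexity in $z$ show that $\Phi$ is finite and continuously differentiable near $t$, with
$$\Phi'(t)=\frac{(g(c(t))-g)^Tv}{g(c(t))^Te}. \tag{2.3}$$
The remaining assertions follow. □

For $t>0$ let $Q(t)=\Phi(t)/t$. This is a nondecreasing function with values in $[0,\infty]$. For $0<t\in\mathcal T$ let $I(t)=\Phi'(t)-Q(t)\ge0$. The *step with decrease $t$* is
$$p=v-Q(t)e,\qquad x_+=x+tp=c(t),\qquad v_+=p-\gamma I(t)e_+,\qquad \gamma=e^Te_+. \tag{2.4}$$
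The subscript $+$ always refers to the new state. By (2.2), $0.9G\le G_+\le1.1G$, $\gamma>0$ and $\gamma^2\ge1-2\Phi(t)/G\ge0.99$. The *weight* of the step is
$$b=\frac{Q(t)}G+\frac{\gamma I(t)}{G_+}.$$
From these bounds and (2.2),
$$\frac{\Phi'(t)}{2G}\le b\le2\|v\|^2,\qquad \|p\|\le2\|v\|,\qquad \|v_+\|\le2\|v\|. \tag{2.5}$$

**Lemma 2.2.** *The pair $(x_+,v_+)$ is a state, $g^Tp<0$, $f(x_+)=f(x)-t$, and*
$$\|v_+\|^2-\|v\|^2=2b+Q(t)^2-\gamma^2I(t)^2. \tag{2.6}$$
*If $v_0=-g_0/\|g_0\|^2$, then any sequence of steps (2.4) has the form (1.2), with $\alpha_k,\beta_k>0$ satisfying (1.3). Here consecutive steps with the same $p$ are regarded as one step.*

*Proof.* We have $g^Tp=-1-GQ(t)<0$. Differentiating $f(c(t))=f(x)-t$ and using $p=c'(t)+I(t)e$ gives $g_+^Tp=-1+\gamma G_+I(t)$. Hence $g_+^Tv_+=-1$. Equation (2.6) follows from
$$\|v\|^2+\frac{2Q}{G}+Q^2=\|p\|^2=\|v_+\|^2-\frac{2\gamma I}{G_+}+\gamma^2I^2 .$$

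By (2.4), $p_0=-a_0g_0$ with $a_0>0$, and $p_{k+1}=p_k-a_{k+1}g_{k+1}$ with $a_{k+1}\ge0$. Merge the two steps whenever $a_{k+1}=0$. Then $d_k=p_k/a_k$, $\alpha_k=t_ka_k$ and $\beta_k=a_k/a_{k+1}$ satisfy (1.2). They satisfy (1.3) because $(f_k-f_{k+1})/\alpha_k=1/a_k$. □

It remains to choose $t$. We want steps with $tQ(t)^2$ of order one, while the excess $Q^2-\gamma^2I^2$ in (2.6) stays of order $b$ on average. An exponentially distributed $t$ achieves this when $\Phi$ grows moderately. Three deterministic rules cover the other cases.

Fix the absolute constants
$$\theta=\frac1{200},\qquad Z=10^6,\qquad K=2^{300}\theta^{-3}M,\qquad B=800Z(2K)^{12}.$$
Here $M\ge1$ is chosen so that an exponential random variable $\xi$ of rate $M$ satisfies
$$2Z^2\,\mathbb E[\xi^{22};\,\xi>1]\le1. \tag{2.7}$$
At each state define $\tau$ and $r$ by
$$\Phi(\tau)=G/400,\qquad r=\max\{u\in(0,\tau]:\ uQ(u)^2\le1\}.$$

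**Algorithm 2.1 (one cycle).** Given $x_0$ with $g_0\ne0$ and an integer $N\ge1$, put $v_0=-g_0/\|g_0\|^2$ and leave a scale $h$ unset. Repeat the following at most $N$ times, stopping earlier if $\|v\|\,\|g_0\|>N$.

1. If $h$ is unset, put $h=r$.

2. *Steep step.* Suppose that some grid point $u=(11/12)^j\tau$, $j\ge0$, satisfies
$$\Phi'(u)\ge\max\{6Q(u),\,Z/\sqrt u,\,Z/G\}. \tag{2.8}$$
Let $u_0$ be the largest such point, and define $u_{i+1}$ by $\Phi(u_{i+1})=\Phi(u_i)+28/\Phi'(u_i)$. Take $t=u_i$ for the first $i$ with $\Phi'(u_{i+1})\le1.1\,\Phi'(u_i)$.

3. *Flat step.* Otherwise, if $r>G^2/B^2$, take $t$ with $\Phi(t)=\Phi(r)/2$.

4. *Plateau step.* Otherwise let $\ell_j=2^j\theta^{-2}r$. If $h>Kr$ and $Q(\ell_{300})<3/\sqrt r$, find the first $j\in\{0,\dots,299\}$ with $Q(2\ell_j)\le(1+\theta)Q(\ell_j)$. Take $t<\ell_j$ with $Q(t)=(1-\theta)Q(\ell_j)$.

5. *Random step.* In all other cases, replace $h$ by $r$ if $h\notin[r/4,Kr]$. Draw an independent exponential variable $\xi$ of rate $M$, and take $t=\min\{h\xi,\tau/2\}$.

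6. Perform (2.4). Keep $h$ after a random step, and unset it after any other step.

**Lemma 2.3.** *Algorithm 2.1 is well defined, and the following statements hold.*

*(i) In a steep step, every computed $u_i$ lies in $\mathcal T$, and $Q(t)\le\Phi'(t)/4$.*

*(ii) If the step is not steep, then*
$$\Phi'(u)\le\max\{12Q(u),\,Z/\sqrt u,\,Z/G\}\qquad(0<u\le\tau). \tag{2.9}$$
*Moreover, for $0<s\le G^2$ and $s\le u\le\tau$,*
$$Q(u)+Z/\sqrt s\le\big(Q(s)+Z/\sqrt s\big)(u/s)^{11}. \tag{2.10}$$

*(iii) If the step is neither steep nor flat, then $Q(r)=r^{-1/2}$, $Kr\le\min\{\tau/2,G^2\}$, and*
$$\Phi'(u)\le\frac{24Z}{\sqrt r}\Big(1+\frac ur\Big)^{11}\quad(0\le u\le\tau),\qquad \Big(\frac r\tau\Big)^{12}\le\frac{800Z\sqrt r}{G}. \tag{2.11}$$

*Proof.* (i) Until the search stops, $\Phi'(u_i)\ge1.1^i\Phi'(u_0)$. The total increase of $\Phi$ is therefore at most $308/\Phi'(u_0)\le308G/Z<G/400$. So the points remain in $\mathcal T$, and the search stops because $\Phi'\le\|v\|$. By (2.8),
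$$Q(t)\le Q(u_0)+\frac{308}{u_0\Phi'(u_0)}\le\Big(\frac16+\frac{308}{Z^2}\Big)\Phi'(u_0)\le\frac{\Phi'(t)}4 .$$

(ii) Let $\bar u$ be a grid point with $11\bar u/12\le u\le\bar u$. If $\Phi'(\bar u)<\max\{Z/\sqrt{\bar u},Z/G\}$, then (2.9) follows by monotonicity. Otherwise $\Phi'(\bar u)<6Q(\bar u)$, and convexity gives $\Phi(u)\ge\Phi(\bar u)/2$. Then $\Phi'(u)\le6Q(\bar u)\le12Q(u)$.

For $s\le u\le\tau$, (2.9) gives $uQ'(u)=\Phi'(u)-Q(u)\le11(Q(u)+Z/\sqrt s)$. Integration yields (2.10).

(iii) Here $\Phi(r)\le\sqrt r\le G/B<G/400$. Hence $r<\tau$ and $Q(r)=r^{-1/2}$. The first bound in (2.11) follows from (2.9), from (2.10) with $s=r$, and from the monotonicity of $\Phi'$. The second follows from
$$G/400=\tau Q(\tau)\le2Z\sqrt r\,(\tau/r)^{12}.$$
The choice of $B$ now gives $Kr\le\min\{\tau/2,G^2\}$.

Finally, $r\le\ell_0<\ell_{300}\le\tau$. The index in Step 4 exists because $Q(\ell_0)\ge r^{-1/2}$ and $(1+\theta)^{300}>3$. The values of $t$ in Steps 3 and 4 exist by continuity. □

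## 3. Convergence analysis

In addition to the hypotheses of Section 2, we assume the following.

**Assumption 3.1.** There is $R<\infty$ such that $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$.

From now on, $c$ and $C$ without an argument denote positive absolute constants that may change from line to line.

For $0<t<t+s\in\mathcal T$, define
$$U(t,s)=\frac{\Phi(t+s)-\Phi(t)}s-\Phi'(t)\ge0,\qquad J(t,s)=I(t)+U(t,s).$$
Directly from the definitions and convexity,
$$J=\frac{t+s}{s}\big(Q(t+s)-Q(t)\big),\qquad J\le\Phi'(t+s),\qquad sJ\le\Phi(t+s). \tag{3.1}$$

The next step takes place in a different plane. The first lemma shows that the current plane nevertheless predicts it accurately.

**Lemma 3.1.** *Let $0<t<t+s\in\mathcal T$ and $w=\Phi(t+s)/G$. After the step with decrease $t$,*
$$Q_+(s)\le U(t,s)+12wJ(t,s)\le1.06\,J(t,s).$$

*Proof.* Let $\lambda=1+10w$, and consider the points
$$y=c(t+s)=x_++s(p-Je),\qquad y'=x_++s(p-\lambda Je_+).$$
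Let $m=g(y)/\|g(y)\|$. By (2.2), $\|g(y)\|\ge0.9G$. Also by (2.2), each of $m$ and $e_+$ makes an acute angle with $e$ whose squared sine is at most $2w$. Hence $m^Te_+\ge1-4w$. Since $w\le1/200$,
$$m^T(e-\lambda e_+)\le1-(1+10w)(1-4w)\le-5.8w .$$
Using (2.1), $\|e-\lambda e_+\|\le3$ and $sJ\le wG$, we obtain
$$f(y')-f(y)\le sJ\,(-5.22\,wG+4.5\,wG)\le0 .$$
Now $f(y)=f(x_+)-s$ and $y'=x_++sv_+-s(\lambda J-\gamma I)e_+$. Therefore
$$Q_+(s)\le\lambda J-\gamma I=U+10wJ+(1-\gamma)I\le U+12wJ,$$
where we used $1-\gamma\le1-\gamma^2\le2w$. The last bound in the statement follows from $U\le J$ and $12w\le0.06$. □

The second lemma is the reason for using the exponential distribution.

**Lemma 3.2.** *If $X$ and $Y$ are independent exponential variables with the same mean, then*
$$\mathbb E\big[U(X,Y)^2-I(X)^2;\ X+Y\le\tau/2\big]=0 .$$

*Proof.* For $0\le t<u\le\tau$, put
$$S(t,u)=\int_t^u\Phi'(z)^2\,dz-\frac{(\Phi(u)-\Phi(t))^2}{u-t}.$$
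This quantity tends to zero as $u-t\to0$. Differentiation gives $\frac{d}{dt}S(0,t)=I(t)^2$ and $\partial_tS(t,u)=-U(t,u-t)^2$. Thus
$$\int_0^uI(t)^2\,dt=S(0,u)=\int_0^uU(t,u-t)^2\,dt .$$
Given $X+Y=u$, the variable $X$ is uniform on $(0,u)$. The claim follows. □

We now build a potential. It is used only in the analysis. For $h>0$ with $Q(h)<\infty$, define the nondecreasing function
$$\widehat Q_h(u)=\begin{cases}Q(u),&u\le h,\\[2pt] \min\big\{Q(u),\ (Q(h)+Z/\sqrt h)(u/h)^{11}\big\},&u>h,\end{cases}$$
and let
$$W(h)=\mathbb E\,\widehat Q_h(h\xi)^2+1/h ,$$
where $\xi$ is exponential of rate $M$. By (2.7) and monotonicity,
$$W(h)\le2Q(h)^2+\frac2h,\qquad W(h)\ge e^{-Ms/h}Q(s)^2\quad(0<s\le h). \tag{3.2}$$

If $r=\tau$, then $\sqrt r\ge G/400$. If $r<\tau$, then $1/r=Q(r)^2$. In both cases (3.2) gives
$$W(r)\le\frac4r\le4\max\Big\{Q(s)^2,\ \frac1s,\ \frac{400^2}{G^2}\Big\}\qquad\text{for every }s>0. \tag{3.3}$$

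Put $\Lambda=20Z^2B^2$. With $h$ as it stands after Step 1, define
$$\widetilde W=\max\{W(h)-\Lambda/G^2,\,0\},\qquad \Psi=\|v\|^2+\widetilde W .$$
These quantities are finite. Indeed, either $h=r$, or $h$ was inherited from a random step and Lemma 3.1 bounds $Q(h)$.

At the start of a cycle $\|v\|=1/G$. Then $Q(\tau)\le1/G$ and $\tau\ge G^2/400$. So (3.3) gives $\widetilde W=0$, and
$$\Psi_0=1/\|g_0\|^2. \tag{3.4}$$

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ such that every step of Algorithm 2.1 satisfies, conditionally on the past,*
$$\mathbb E\,\Psi_+\le\Psi+C_0\,\mathbb E\,b. \tag{3.5}$$
*Moreover:*

- *a steep step has $tb^2G^2\ge1$;*
- *a flat step has $tb\ge1/(2B)$;*
- *a random step has $tb^2G^2\ge1$ with conditional probability at least $e^{-4M}$.*

*Proof.* By (2.6), inequality (3.5) follows once we show that
$$\mathbb E\big[Q(t)^2-\gamma^2I(t)^2+\widetilde W_+\big]\le\widetilde W+C\,\mathbb E\,b. \tag{3.6}$$
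In the first three cases the next scale is $r_+$, so we may bound $\widetilde W_+$ by (3.3).

*Case 1: steep step.* Let $D=\Phi'(t)$ and $s=u_{i+1}-u_i$. The stopping rule gives
$$s\ge\frac{28}{1.1D^2}\ge\frac{25}{D^2},\qquad U\le0.1D,\qquad J\le1.1D .$$
Lemma 3.1 gives $Q_+(s)\le D/5$, and hence $\widetilde W_+\le4D^2/25$. By Lemma 2.3(i), $Q(t)\le D/4$ and $I(t)\ge3D/4$. The left side of (3.6) is therefore negative. Also $tD^2\ge Z^2$ and $b\ge D/(2G)$, so $tb^2G^2\ge1$.

*Case 2: flat step.* Either $\Phi(r)=G/400$ or $\Phi(r)=\sqrt r$. In both cases $\Phi(r)\ge G/B$. By (2.9), $\Phi'(r)\le ZB/G$. For $s=r-t$, convexity and Lemma 3.1 give
$$s\ge\frac{\Phi(r)}{2\Phi'(r)}\ge\frac{G^2}{2ZB^2},\qquad Q_+(s)\le\frac{2ZB}{G}.$$
Since $G_+\le1.1G$, (3.3) yields $W_+(r_+)\le\Lambda/G_+^2$. Thus $\widetilde W_+=0$. Furthermore $Q(t)^2\le ZB\,Q(t)/G\le ZBb$, which proves (3.6). Finally, $tb\ge\Phi(t)/G\ge1/(2B)$.

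*Case 3: plateau step.* Let $s=\ell_j$. By (3.1),
$$J\le2\big(Q(2s)-Q(t)\big)\le4\theta Q(s),$$
so $Q_+(s)\le5\theta Q(s)$. Also $s^{-1/2}\le\theta r^{-1/2}\le\theta Q(s)$. Hence $\widetilde W_+\le100\theta^2Q(s)^2$.

Since $h>Kr$, we have $Ms/h\le\theta$. Using (3.2),
$$Q(t)^2+\widetilde W_+\le\big((1-\theta)^2+100\theta^2\big)Q(s)^2\le(1-\theta)Q(s)^2\le W(h)\le\widetilde W+\frac{\Lambda}{G^2}.$$
This proves (3.6), because $b\ge Q(t)/G\ge1/(2G\sqrt r)\ge1/(2G^2)$.

*Case 4: random step.* We first check that replacing $h$ by $r$ does not increase $W$. If $h<r/4$, then $W(h)>4/r\ge W(r)$. If $h>Kr$, then $Q(\ell_{300})\ge3/\sqrt r$, and (3.2) gives $W(h)\ge9(1-\theta)/r\ge W(r)$. We may therefore assume $r/4\le h\le Kr$. By Lemma 2.3(iii), $h\le\min\{\tau/2,G^2\}$.

Let $X=h\xi$, and let $Y$ be an independent copy of $X$. By (2.10), $\widehat Q_h=Q$ on $(0,\tau]$. Hence $\mathbb E\,Q(t)^2\le W(h)-1/h$. The new state keeps the scale $h$, so
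$$\mathbb E\big[Q(t)^2-\gamma^2I(t)^2+\widetilde W_+\big]\le\widetilde W+\frac\Lambda{G^2}+\mathbb E\big[\widehat Q_{h,+}(Y)^2-\gamma^2I(t)^2\big]. \tag{3.7}$$
Put $\zeta=1+(X+Y)/r$. Since $h\le Kr$, each fixed moment of $\zeta$ is bounded by an absolute constant. We split the last expectation in (3.7) into two parts.

On the event $X+Y\le\tau/2$ we have $t=X$. Put $w=\Phi(X+Y)/G$. Lemma 3.1 and $\gamma^2\ge1-2w$ give
$$\widehat Q_{h,+}(Y)^2-\gamma^2I(X)^2\le U(X,Y)^2-I(X)^2+27wJ(X,Y)^2 .$$
The first two terms on the right cancel in expectation by Lemma 3.2. By (3.1) and (2.11), the remainder satisfies
$$wJ^2\le\frac{(X+Y)\,\Phi'(X+Y)^3}{G}\le\frac{C\zeta^{34}}{G\sqrt r}.$$

On the event $X+Y>\tau/2$ we discard the term $-\gamma^2I^2$. Since $t+h\le\tau$, Lemma 3.1 and (2.11) give $Q_+(h)\le C\zeta^{11}/\sqrt r$. The definition of $\widehat Q_{h,+}$ then gives $\widehat Q_{h,+}(Y)^2\le C\zeta^{44}/r$. The indicator of this event is at most $(2r\zeta/\tau)^{12}$. By (2.11), the event contributes at most
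$$\frac Cr\Big(\frac r\tau\Big)^{12}\le\frac{C}{G\sqrt r}.$$

Since $\sqrt r\le G$, the right side of (3.7) is at most $\widetilde W+C/(G\sqrt r)$. The event $X\ge r$ has probability at least $e^{-4M}$. On this event $t\ge r$ and $b\ge1/(G\sqrt r)$. This proves (3.6) and the last assertion. □

The next lemma underlies both complexity bounds.

**Lemma 3.4.** *There are absolute constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Suppose that Assumption 3.1 holds and that $\Delta=f(x_0)-f^*>0$. If*
$$N\ge C_1(LR^2/\Delta)^{2/3},$$
*then the final point $\bar x$ of Algorithm 2.1 satisfies $\mathbb E[f(\bar x)-f^*]\le(1-c_1)\Delta$.*

*Proof.* Recall that $L=1$, and put $\chi=R^2/\Delta$. By (2.1) and convexity, $\chi\ge2$, $G_k^2\le2\Delta$ and $G_0\ge\Delta/R$. Write
$$A_k=\sum_{i<k}b_i,\qquad T_k=\sum_{i<k}t_i=f(x_0)-f(x_k).$$

From (2.4) and $g(x)^T(x-x^*)\ge f(x)-f^*$, we get
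$$v_{i+1}^T(x_{i+1}-x^*)-v_i^T(x_i-x^*)\le t_i\|p_i\|^2-b_i\big(f(x_{i+1})-f^*\big).$$
Since $v_0^T(x_0-x^*)\le0$, summation gives
$$(\Delta-T_k)A_k\le R\|v_k\|+\sum_{i<k}t_i\|p_i\|^2. \tag{3.8}$$

Let $\Gamma=60C_0$ and $V=\Gamma R/\Delta$. Let $\nu$ be the first index $k$ at which
$$T_k>\Delta/\Gamma,\qquad\text{or}\qquad\|v_k\|>V,\qquad\text{or}\qquad k=N .$$
Then $\nu\ge1$. If $C_1\ge2\Gamma$, then $VG_0\le\Gamma\sqrt{2\chi}\le N$, so the cycle does not stop before $\nu$. Let $\mathcal S$ be the event $T_\nu>\Delta/\Gamma$.

If $k\le\nu$ and $T_k\le\Delta/\Gamma$, then (2.5) and (3.8) give
$$A_k\le\frac2\Delta\Big(2RV+\frac{4V^2\Delta}\Gamma\Big)=\frac{12V^2}\Gamma .$$
On $\mathcal S$ we apply this bound at $k=\nu-1$ and use $b_{\nu-1}\le2V^2$. Thus
$$\mathbb EA_\nu\le V^2\big(12/\Gamma+2\,\mathbb P(\mathcal S)\big)\le3V^2. \tag{3.9}$$

Next we bound $\mathbb E\nu$. For a given step put $\hat t=t/\Delta$ and $\hat b=b\Delta/\chi$.

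- If $tb^2G^2\ge1$, then $\hat t\,\hat b^2\ge1/(2\chi^2)$.
- If $tb\ge1/(2B)$, then $\hat t\,\hat b\ge1/(2B\chi)$.

In either case $\hat t+\hat b\ge c\chi^{-2/3}$. By Lemma 3.3, the conditional expectation of $\hat t+\hat b$ is at least $c\chi^{-2/3}$ at every step that is not a plateau step. A plateau step requires $h>Kr$, so it can only come immediately after a random step. At least half of the first $\nu$ steps are therefore of the other three types. The type of a step is determined by the past, so
$$c\chi^{-2/3}\,\mathbb E\nu\le\mathbb E\Big[\frac{T_\nu}\Delta+\frac{\Delta^2A_\nu}{R^2}\Big]\le1+3\Gamma^2 .$$
For $C_1$ large enough, Markov's inequality gives $\mathbb P(\nu=N)\le1/4$.

Suppose that $\mathbb P(\mathcal S)\le1/\Gamma$. Summing (3.5) up to the bounded stopping time $\nu$, and using (3.4) and (3.9), gives
$$V^2\,\mathbb P(\|v_\nu\|>V)\le\mathbb E\Psi_\nu\le\frac{V^2}{\Gamma^2}+\frac{14C_0V^2}\Gamma\le\frac{V^2}4 .$$
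One of the three conditions defining $\nu$ must hold, so $\mathbb P(\mathcal S)\ge1/2$. This is a contradiction. Hence $\mathbb P(\mathcal S)>1/\Gamma$. Since the method is monotone, the lemma holds with $c_1=\Gamma^{-2}$. □

The complete method runs Algorithm 2.1 repeatedly, starting each cycle at the final point of the preceding one. A new cycle corresponds to $\beta_k=0$ in (1.2). We assume that $x_0$ is not a minimizer.

### 3.1 Complexity for uniformly convex functions

Suppose that $(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$.

**Theorem 3.1.** *Let $f$ be uniformly convex with modulus $\mu$ and have an $L$-Lipschitz gradient. Run cycles of Algorithm 2.1 on $f/L$ with $N=\lceil C_1(2\kappa)^{2/3}\rceil$. The resulting method has the form (1.2) with $\beta_k\ge0$, $g_k^Td_k<0$ and $f(x_{k+1})<f(x_k)$. The point $\bar x_j$ reached after $j$ cycles satisfies*
$$\mathbb E[f(\bar x_j)-f^*]\le(1-c_1)^j\big(f(x_0)-f^*\big).$$
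*Consequently, for $\varepsilon,\eta\in(0,1/2)$, the expected error is reduced by the factor $\varepsilon$ within*
$$O\big(\kappa^{2/3}\log(1/\varepsilon)\big)$$
*iterations. The error itself is reduced by this factor with probability at least $1-\eta$ within $O(\kappa^{2/3}\log(1/(\varepsilon\eta)))$ iterations. The implied constants are absolute.*

*Proof.* The structural claims follow from Lemma 2.2. If a cycle starts with error $\Delta$, then Assumption 3.1 holds at its starting point with $R^2=2\Delta/\mu$. Thus $LR^2/\Delta=2\kappa$, and Lemma 3.4 applies to every cycle, conditionally on the earlier ones. The probability bound follows from Markov's inequality. □

### 3.2 Complexity for general convex functions

Without uniform convexity we let the cycle lengths grow. The method does not need to know $R$ or $f^*$.

**Theorem 3.2.** *Let $f$ be convex, have an $L$-Lipschitz gradient, and satisfy Assumption 3.1. Put $\rho=(1-c_1/2)^{-2/3}$. Run cycle $j=0,1,\dots$ of Algorithm 2.1 on $f/L$ with $N_j=\lceil\rho^j\rceil$. The resulting method is monotone and, in the sense of Lemma 2.2, has the form (1.2) with descent directions and $\beta_k\ge0$. After $k\ge1$ steps,*
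$$\mathbb E[f(x_k)-f^*]\le\frac{CLR^2}{k^{3/2}},$$
*where $C$ is an absolute constant.*

*Proof.* Let $\Delta_j$ be the error at the start of cycle $j$, and put
$$\varepsilon_j=C_1^{3/2}LR^2\rho^{-3j/2}=C_1^{3/2}LR^2(1-c_1/2)^j .$$
If $\Delta_j\ge\varepsilon_j$, Lemma 3.4 applies. Otherwise we use $\Delta_{j+1}\le\Delta_j$. Together these give
$$\mathbb E\Delta_{j+1}\le(1-c_1)\mathbb E\Delta_j+c_1\varepsilon_j .$$
Since $\Delta_0\le LR^2/2$, induction yields $\mathbb E\Delta_j\le2\varepsilon_j$.

Given $k$, let $j$ be the largest index with $\sum_{i<j}N_i\le k$. Then at least $j$ cycles are complete after $k$ steps, and $k\le C\rho^j$. Monotonicity gives $\mathbb E[f(x_k)-f^*]\le2\varepsilon_j\le CLR^2k^{-3/2}$. □

## 4. Cost of an iteration

We report no numerical experiments. The constants were chosen to keep the proofs short and are far too large for computation. The work per iteration, however, grows only logarithmically with $\kappa$.

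**Proposition 4.1.** *In the setting of Theorem 3.1, each iteration requires $O(1+\log\kappa)$ gradient evaluations and the solution of $O(1+\log\kappa)$ scalar equations. Each equation is $F(t,z)=0$ restricted to a line or to the curve $z=\sqrt t$. Every step satisfies*
$$f(x_{k+1})\le f(x_k)+\delta\,g_k^T(x_{k+1}-x_k)\qquad\text{with }\ \delta=\frac1{1+N\sqrt\kappa}.$$

*Proof.* Take $L=1$, and let $\Delta$ and $g_0$ refer to the start of the current cycle. Then $G^2\le2\Delta$ and $\|g_0\|^2\ge2\Delta/\kappa$. Whenever a step is taken, the stopping rule gives
$$G\|v\|\le\sqrt{2\Delta}\,\|v\|\le N\sqrt\kappa .$$

Since $\Phi'\le\|v\|$ and $\tau\le\Delta$, only grid points in $[\|v\|^{-2},\Delta]$ can satisfy (2.8). There are $O(1+\log\kappa)$ such points. In the search of Step 2, $\Phi'(u_i)$ grows geometrically within $[1/G,\|v\|]$, so the same bound holds for the length of this search. The other steps use a bounded number of points. Each point is found from one equation of the stated kind, and $\Phi'$ is then given by (2.3).

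Finally, $g^T(x_+-x)=-t(1+GQ(t))$, $f(x_+)-f(x)=-t$, and $GQ(t)\le N\sqrt\kappa$. □

We therefore obtain the Armijo inequality only with a constant that depends on $\kappa$. A step may pass the minimizer on its line by a wide margin.

## 5. Conclusion

The two-term recurrence, nonnegative parameters and monotone descent are together compatible with a polynomial speed-up over steepest descent. With a randomized joint choice of $\beta_k$ and $\alpha_k$, computed from exactly solved scalar equations, the expected error falls by a factor $\varepsilon$ in $O(\kappa^{2/3}\log(1/\varepsilon))$ iterations on smooth uniformly convex functions. On smooth convex functions with a bounded level set, the expected error is $O(k^{-3/2})$.

We have not shown that the exponent $2/3$ is optimal for monotone two-term methods. We also do not know whether it can be attained with a fixed Armijo constant, or with a fixed sufficient descent constant as in [4].
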